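# Adaptivity and Optimality under Changing Curvature: Randomization Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study universal online convex optimization when the curvature of the losses changes from round to round and is never revealed. Adaptive online gradient descent (AOGD) and Newton-type methods exploit cumulative curvature, but must be told the curvature of every loss. MetaGrad and Maler need only one gradient per round, but their logarithmic bounds require almost every loss to be curved. We show that these two advantages can be combined if and only if the learner randomizes. Our method, Rapa, observes one gradient per round. One version matches the guarantee of a Newton method that is given all curvature matrices, up to a factor $\mathrm{poly}(d,\log T)$. A second version matches the worst-case bound of AOGD for every sequence of strong convexity parameters, up to a dimension-free factor $\mathrm{polylog}(T)$. In contrast, every deterministic algorithm with this feedback suffers $\Omega(\sqrt T)$ regret on a one-dimensional sequence where Rapa has polylogarithmic regret.

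## 1 Introduction

Online convex optimization (OCO) is a game of $T$ rounds. In round $t$, a learner picks $x_t$ from a convex set $\mathcal D\subseteq\mathbb R^d$ while an adversary picks a convex loss $f_t$. The learner pays $f_t(x_t)$ and observes $\nabla f_t(x_t)$. Its performance is measured by the regret

$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal D}\sum_{t=1}^Tf_t(u).$$

Online gradient descent (OGD) has regret $O(\sqrt T)$ (Zinkevich, 2003). This improves to $O(\log T)$ for strongly convex losses and to $O(d\log T)$ for exp-concave losses (Hazan et al., 2007).

Two lines of work remove the need to know the curvature in advance. The first starts with AOGD (Bartlett et al., 2007), which lets each loss have its own strong convexity parameter $\lambda_t\ge0$. Its bound depends only on the partial sums of these parameters. For example, the bound is logarithmic if the first half of the losses are strongly convex and the rest are linear. However, AOGD must be given $\lambda_t$ after each round.

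The second line consists of universal algorithms such as MetaGrad (van Erven and Koolen, 2016) and Maler (Wang et al., 2019), which need no curvature input. Maler attains all three rates above, provided that all losses belong to the same class. In the example just given, its bound is $O(\sqrt T)$.

This leaves a basic question: can a learner that sees one gradient per round do as well as one that is told the curvature of every loss? We show that the answer depends on whether the learner may toss coins.

- **Arbitrary curvature.** A randomized algorithm matches, up to a factor $\mathrm{poly}(d,\log T)$, the guarantee of a Newton method that receives a curvature matrix in each round (Theorem 1). Convex, exp-concave and strongly convex losses may be mixed in any order.
- **Changing strong convexity.** A randomized algorithm is minimax optimal for every unknown sequence $\lambda_1,\dots,\lambda_T$, up to a factor $\mathrm{polylog}(T)$ that does not depend on $d$ (Theorem 2 and Proposition 4).
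- **Deterministic algorithms fail.** Every deterministic algorithm has regret $\Omega(\sqrt T)$ on a sequence where knowing the curvature gives $O(\log T)$, and where Theorem 1 gives $\mathrm{polylog}(T)$ (Theorem 3).

The last statement may be surprising, since convexity suggests that a randomized learner could play its mean instead. That argument fails here because the learner would then observe different gradients.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\Pi^H_{\mathcal D}$ for the projection onto $\mathcal D$ in $\|\cdot\|_H$. The identity matrix is $I_d$, and $I$ denotes an interval of rounds. The letter $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

## 2 Related Work

MetaGrad adapts to convex and exp-concave losses, and Maler removes its extra factor $d$ for strongly convex losses. Later universal algorithms obtain problem-dependent bounds (Zhang et al., 2022; Yan et al., 2023; Zhao et al., 2025) or dispense with the ensemble of experts (Asgari, 2026; Yang et al., 2027). Their fast rates are stated for losses from a common class.

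The closest work on changing curvature is by Kamijima and Ito (2024). They allow $k$ losses to fall outside the class, and show that Maler then has regret $O(\log T+\sqrt{k\log T})$ in the strongly convex case. When a constant fraction of the losses are flat, this does not improve on $\sqrt T$, however much curvature has accumulated.

Bounds in terms of cumulative curvature are known under stronger feedback or weaker adversaries. AOGD and its bandit counterpart (Luo et al., 2022) are told each $\lambda_t$. Charikar et al. (2026) use a perturbed leader, which optimizes over the past loss functions. Garber et al. (2020) and Sherman et al. (2021) assume that the losses arrive in random order.

Our construction borrows several tools. Cutkosky and Orabona (2018) adapt to strong convexity by centering a parameter-free learner at an average of past decisions. We use this idea of centering, as well as their reduction for handling constraints. The parameter-free learner has an exponential potential, in the style of McMahan and Orabona (2014). We also use importance weighting (Auer et al., 2002), the center-of-gravity method, Krasnoselskii's midpoint averaging, and the selection rule of Lepski (1990). Cutting planes were used for regret minimization with stochastic bandit feedback by Agarwal et al. (2011).

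## 3 Rapa

We first fix the setting and explain the idea. We then describe the method, named **Ra**ndom **p**robes and **a**nchors (Rapa), and state its guarantees.

### 3.1 Assumptions and Definitions

The adversary may choose $f_t$ using everything that happened before round $t$, but not the learner's random draw in round $t$. We write $\mathbb E_t$ for the expectation over that draw. The learner knows $\mathcal D$, the horizon $T\ge2$, and the constant $G$ below.

**Assumption 1.** Each $f_t$ is convex, and $\|\nabla f_t(x)\|\le G$ on $\mathcal D$.

**Assumption 2.** The set $\mathcal D$ is compact and convex, with nonempty interior and diameter $D$.

**Definition 1.** Matrices $H_t(x)\succeq0$ are *curvature matrices* of $f_t$ if, for all $x,u\in\mathcal D$,

$$f_t(u)\ge f_t(x)+\nabla f_t(x)^\top(u-x)+\tfrac12\|u-x\|^2_{H_t(x)}.\tag{1}$$

One may take $H_t=0$ for a convex loss and $H_t=\lambda_tI_d$ for a $\lambda_t$-strongly convex loss. For an $\alpha_t$-exp-concave loss, one may take $H_t(x)=\sigma_t\nabla f_t(x)\nabla f_t(x)^\top$ with $\sigma_t=\frac12\min\{\alpha_t,1/(4GD)\}$ (Hazan et al., 2007). Our algorithms never see these matrices, so the results hold for every valid choice.

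**Definition 2.** Let $N_T$ be the smallest $N\ge GD$ such that, for all $t\le T$, all points $x'_1,\dots,x'_t\in\mathcal D$ and all $v\in\mathcal D-\mathcal D$,

$$\sum_{s\le t}\big(\nabla f_s(x'_s)^\top v\big)^2\le N^2+N\sum_{s\le t}\|v\|^2_{H_s(x'_s)}.\tag{2}$$

Condition (2) asks for exp-concavity only in aggregate over each prefix. We always have $N_T\le GD\sqrt T$. If the losses share an exp-concavity parameter or a strong convexity parameter, then $N_T\le1/\sigma$ or $N_T\le\max\{GD,G^2/\lambda\}$, respectively.

More generally, consider the Newton method that is told the curvature. It sets $S_t=\mu I_d+\sum_{s\le t}H_s(x_s)$ and $x_{t+1}=\Pi^{S_t}_{\mathcal D}(x_t-S_t^{-1}\nabla f_t(x_t))$. Its standard regret bound is half of

$$\mu D^2+\sum_{t\le T}\|\nabla f_t(x_t)\|^2_{S_t^{-1}}.$$

Let $U$ be the supremum of this expression over trajectories. By Cauchy–Schwarz, the left side of (2) is at most $U\|v\|^2_{S_t}$, with $S_t$ formed along $x'_1,\dots,x'_t$. Hence $N_T\le\max\{GD,U\}$ for every $\mu>0$.

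**Definition 3.** Suppose that $f_t$ is $\lambda_t$-strongly convex with $\lambda_t\ge0$, and let $\Lambda_t=\sum_{s\le t}\lambda_s$. Define

$$A_T=\max_{t\le T}\ \min\big\{GD\sqrt t,\ G^2t/\Lambda_t\big\}.$$

The assumptions imply $\lambda_t\le2G/D$, so $A_T\ge GD/2$. With gradient norms replaced by $G$, the bound of AOGD is at least $\inf_{\mu>0}\{\mu D^2+\sum_tG^2/(\mu+\Lambda_t)\}$, which is at least $A_T/2$.

### 3.2 Motivation

The regret against $u$ equals the linearized regret minus the sum of the Bregman divergences between $u$ and the decisions. Maler uses the divergence of each round to cancel a variance term of that same round. When the curvature changes, a curved round must also pay for flat rounds that come much later.

To carry this credit forward, we construct an *anchor* $a$ such that the accumulated divergence is large at every $u$ far from $a$. A parameter-free learner centered at $a$ has linearized regret roughly proportional to the distance from $a$ to $u$, and the divergence pays for it.

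Past decisions alone do not provide an anchor, because we do not know which rounds were curved. We instead treat the divergences as a second sequence of convex losses and estimate their gradients by occasionally playing *probes*. These losses are nonnegative, so evidence against a point is never undone later. Randomization makes the evidence cheap: a probe played with probability $p$ measures a divergence $1/p$ times larger than its expected cost.

### 3.3 The Algorithm

We rescale so that $G=D=1$ in this subsection and in Sections 4.1–4.3. The letter $\kappa$ denotes a sufficiently large absolute constant. Constants hidden in $C$, $O(\cdot)$ and $\lesssim$ in those sections do not depend on $\kappa$.

**Meta Algorithm.** The experts divide time into *stages*. At the start of a stage they supply an anchor $a\in\mathcal D$ and a matrix $M$. In each round they supply probes $z\in\mathcal D$ with probabilities $p_{t,z}$. Let $\phi(\zeta)=\cosh\|\zeta\|$. The meta algorithm sets $\zeta=0$ and $\pi=1$ at the start of each stage, and acts as follows in round $t$.

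1. Compute $w_t=a+\pi M^{-1/2}\nabla\phi(\zeta)$.
2. With $p_{t,0}=1-\sum_zp_{t,z}$, compute the *main point* $y_t$ by
$$\tilde y_t=\Big(w_t-\sum_zp_{t,z}z\Big)\Big/p_{t,0},\qquad y_t=\Pi^M_{\mathcal D}(\tilde y_t).$$
Let $\nu_t=M(\tilde y_t-y_t)/\|\tilde y_t-y_t\|_M$, or $\nu_t=0$ if $\tilde y_t=y_t$.
3. Draw and play $x_t$: it is the probe $z$ with probability $p_{t,z}$, and $y_t$ with probability $p_{t,0}$.
4. Define $q_t=\nabla f_t(y_t)+\|\nabla f_t(y_t)\|_{M^{-1}}\nu_t$. From the single observed gradient, compute
$$\hat q_t=\frac{\mathbb 1\{y_t\text{ drawn}\}}{p_{t,0}}q_t,\qquad \hat h_t(z)=\frac{\mathbb 1\{z\text{ drawn}\}}{p_{t,z}}\nabla f_t(z)-\hat q_t.$$
5. With $\xi_t=M^{-1/2}\hat q_t/16$, update $\zeta\leftarrow\zeta-\xi_t$ and $\pi\leftarrow\pi(1-\|\xi_t\|^2)$.

The two versions of Rapa differ in their experts. We will check that both ensure, in every stage $I$,

$$\sum_zp_{t,z}\le\tfrac12,\qquad I_d\preceq M\preceq(T+1)I_d,\qquad\sum_{t\in I}\|\hat q_t\|^2_{M^{-1}}\le64.\tag{3}$$

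**Cutting-Plane Experts.** Set

$$L=\lceil\log_2(2dT)\rceil,\qquad\gamma_0=\kappa dL,\qquad\gamma_1=\kappa dL^3,\qquad\gamma_2=\kappa^2d^4L^3.$$

There is one expert for each *tolerance* $\tau=2^i\gamma_2$ with $0\le i\le2L+4$. It keeps a list of affine functions called *cuts*, initially empty. Its body $K_\tau$ is the set of points of $\mathcal D$ at which all its cuts are at most $2\tau$. The experts share the matrix $M$, initially $I_d$, and a budget $r$, initially $1$.

At the start of a stage, expert $\tau$ is retired permanently if any of the following holds:

- (R1) there is no point of $\mathcal D$ at which all its cuts are at most $\tau$;
- (R2) $\tau<\gamma_2r$;
- (R3) the diameter of $K_\tau$ in $\|\cdot\|_M$ exceeds $\tau/\gamma_1$.

The remaining experts are *live*. For a live expert, let $a_\tau$ and $\Sigma_\tau$ be the mean and covariance of the uniform distribution on $K_\tau$. Throughout the stage, its probes are the $2d$ points $a_\tau\pm\frac1{10}\Sigma_\tau^{1/2}e_i$, where $e_i$ are the standard basis vectors. Each has probability $p_\tau=\gamma_0r/\tau$. The anchor is $a_\tau$ for the smallest live $\tau$, or arbitrary if no expert is live.

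For a probe $z$, let $\hat\theta_z$ be the running sum of $\hat h_t(z)$ in the current stage. The stage ends after the first round in which one of the following occurs, and the stated update is then made.

- (E1) A probe $z$ of some expert $\tau$ has $\|\hat\theta_z\|_{\Sigma_\tau}\ge20\tau$. For one such probe, give its expert the cut $u\mapsto\hat\theta_z^\top(u-z)$.
- (E2) The gradients $g$ observed at main points in this stage satisfy $\sum\|g\|^2_{M^{-1}}\ge1$. Add $\sum gg^\top$ to $M$.
- (E3) The gradients $g$ observed in this stage at one probe of some expert $\tau$ satisfy $\sum\|g\|^2_{\Sigma_\tau}\ge r^2$. Double $r$.

**Gradient Experts.** Here $L=\lceil\log_2(2T)\rceil$. Stage $k\ge0$ is $I_k=\{t\le T:4^k\le t<4^{k+1}\}$, and it uses $M=4^kI_d$. The anchor of stage $m$ is prepared during all earlier stages. Starting from an arbitrary $a_{m,0}\in\mathcal D$, each stage $k<m$ turns $a_{m,k}$ into $a_{m,k+1}$, and stage $m$ uses the anchor $a_{m,m}$.

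Fix $k<m\le\log_4T$, and set

$$P=\kappa L2^m,\qquad Q=\kappa L^{3/2}P.$$

For this pair there is one expert for each *radius* $\rho\in\{1,\frac12,\dots,2^{-L}\}$. An expert works in *attempts*. Each attempt starts with the iterate $z_t$ at a *center* $c$, and the first center is $a_{m,k}$. In the $i$-th round of an attempt, the expert proposes the probe $z_t$ with probability $(P+i)/P^2$ and computes

$$z_t^+=\Pi^{I_d}_{\mathcal D}\big(z_t-\eta\hat h_t(z_t)\big),\qquad\eta=\rho/Q.$$

If $\|z_t^+-c\|<\rho$, the attempt continues with $z_{t+1}=z_t^+$. Otherwise the attempt is *complete*, and the next center is $(c+z_t^+)/2$.

Only the expert of radius $2^{-L}$ runs at the beginning of the stage. For $\rho<1$, expert $2\rho$ is started in the round after expert $\rho$ completes its first attempt. Started experts run until the stage ends. Let $c_\rho$ then be the last center of expert $\rho$, with $c_\rho=a_{m,k}$ if it never started. We set $a_{m,k+1}=c_\rho$ for the smallest $\rho$ such that

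$$\|c_\rho-c_{\rho'}\|\le12\rho'\quad\text{for all radii }\rho'\ge\rho.\tag{4}$$

**Computational Complexity.** With gradient experts, a round takes $O(\log^2T)$ Euclidean projections and vector operations. The cutting-plane experts use exact centroids and covariances, and we make no claim about their running time.

### 3.4 Theoretical Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, Rapa with cutting-plane experts satisfies*

$$\mathbb E[R(T)]\le C\,d^{10}\log^8(2dT)\ \mathbb E[N_T].$$

**Theorem 2.** *Under Assumptions 1 and 2, Rapa with gradient experts satisfies*

$$\mathbb E[R(T)]\le C\log^9(2T)\ \mathbb E[A_T].$$

**Remark.** Against an oblivious adversary, $N_T$ and $A_T$ are fixed numbers. If every tenth loss, starting with the first, is $1$-strongly convex, Theorem 2 gives polylogarithmic regret in any dimension, whatever the other convex losses are. We have not optimized the exponents. When all losses share one curvature parameter, the bounds of Maler are sharper.

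Neither theorem has a deterministic counterpart.

**Theorem 3.** *Let $\mathcal D=[-2,2]$, $G=4$ and $T\ge1355$. Consider any deterministic algorithm that observes $f_t(x_t)$ and $f_t'(x_t)$ in each round. There are two fixed sequences of losses, each loss being affine or quadratic with second derivative $1$, on which $R(T)=\Omega(\sqrt T)$ and*

*(a) for the first sequence, $N_T=O(1)$, and OGD with step sizes $1/\Lambda_t$ has regret $O(\log T)$;*

*(b) for the second sequence, $A_T=O(T^{1/4})$.*

**Remark.** Theorem 3 applies to MetaGrad and Maler. Since OGD guarantees $O(\sqrt T)$ on all sequences, the deterministic minimax regret on one-dimensional sequences with $N_T\le C$ is $\Theta(\sqrt T)$. By Theorem 1, the randomized minimax regret on the same sequences is polylogarithmic.

Finally, Theorem 2 is optimal up to its logarithmic factor for each individual curvature sequence.

**Proposition 4.** *Fix $\lambda_1,\dots,\lambda_T\in[0,G/D]$ and $\mathcal D=[-D/2,D/2]$. Every algorithm has expected regret $\Omega(A_T)$ on some sequence of $\lambda_t$-strongly convex losses satisfying Assumption 1. This holds even if it knows the $\lambda_t$ and observes each loss in full.*

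## 4 Regret Analysis

We first reduce the regret to the accuracy of the anchors and the cost of the probes. We then bound these two quantities for each kind of expert, and finally prove the lower bounds.

### 4.1 Meta Regret

Define

$$B_t(x)=f_t(x)-f_t(y_t)-q_t^\top(x-y_t).$$

This function differs from $f_t$ by an affine function, and $\mathbb E_t\hat h_t(z)=\nabla B_t(z)$. The optimality condition of the projection gives $\nu_t^\top(x-y_t)\le0$ on $\mathcal D$. Hence, by (1),

$$B_t(x)\ge\tfrac12\|x-y_t\|^2_{H_t(y_t)}\ge0\qquad(x\in\mathcal D).\tag{5}$$

Write $B_I=\sum_{t\in I}B_t$. For an arbitrary comparator $u\in\mathcal D$, abbreviate

$$\beta_I=B_I(u),\qquad\beta=\sum_{t\le T}B_t(u).$$

Under (3) we have $\|q_t\|_{M^{-1}}\le2\|\nabla f_t(y_t)\|_{M^{-1}}\le2$ and $\|q_t\|\le3\sqrt T$. Thus $B_t\le4\sqrt T$ on $\mathcal D$.

**Lemma 1.** *Let $Y_t$ be adapted random vectors with $\|Y_t\|\le1$. With probability at least $1-2^{-10L}$, the following holds for every interval $I$. If $V$ is the smaller of $\sum_I\|Y_t\|^2$ and $\sum_I\mathbb E_t\|Y_t\|^2$, then both sums are $O(V+L)$, and*

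$$\Big\|\sum_{t\in I}(Y_t-\mathbb E_tY_t)\Big\|\lesssim\sqrt{LV}+L.$$

*Proof.* We use the Bernstein inequality for Hilbert-space martingales (Pinelis, 1994, Theorem 3.4), applied to a stopped martingale. It says that if the increments have norm at most $2$, then for fixed $v,\ell>0$, with probability at least $1-2e^{-\ell}$, the martingale has norm $O(\sqrt{v\ell}+\ell)$ as long as its predictable quadratic variation is at most $v$.

Apply this with $\ell=CL$ to the centered versions of $Y_t$ and $\|Y_t\|^2$, for every starting round and every dyadic $v\in[1,2T]$. Both deviations over $I$ are then $O(\sqrt{LV'}+L)$, where $V'=\sum_I\mathbb E_t\|Y_t\|^2$. The second deviation bound implies that both sums are $O(V+L)$, and the claim follows. ∎

We apply Lemma 1 to fewer than $2^{7L}$ sequences, none of which depends on $u$. The *good event* is that all these applications succeed. It has probability at least $1-2^{-3L}$.

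Let $a_I$ and $M_I$ be the anchor and matrix of stage $I$, and define

$$\Psi(u)=L\sum_{\text{stages }I}\big(1+\|u-a_I\|_{M_I}\big)+\sum_{t\le T}\sum_zp_{t,z}B_t(z).$$

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Suppose that (3) holds, and that on the good event $C_0\Psi(u)\le\beta+X$ for all $u\in\mathcal D$, where $X\ge1/2$ is a random variable. Then $\mathbb E[R(T)]\lesssim\mathbb E[X]$.*

*Proof.* By Cauchy–Schwarz, $q_t^\top(\tilde y_t-y_t)\ge0$, and therefore $q_t^\top\mathbb E_tx_t\le q_t^\top w_t$. Since $B_t(y_t)=0$, the definition of $B_t$ gives

$$\mathbb E_tf_t(x_t)-f_t(u)\le q_t^\top(w_t-u)+\sum_zp_{t,z}B_t(z)-B_t(u).\tag{6}$$

Fix a stage $I$. By (3), $\sum_I\|\xi_t\|^2\le1/4$, so $\pi\ge3/4$ throughout. We have $\nabla^2\phi\preceq\phi I_d$, and $\phi$ changes by a factor at most $e^{1/2}<2$ over a distance $1/2$. Taylor's theorem thus yields

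$$(1-\|\xi_t\|^2)\,\phi(\zeta-\xi_t)\le\phi(\zeta)-\nabla\phi(\zeta)^\top\xi_t.$$

Multiply by the current $\pi$ and sum over the stage. With $\zeta$ denoting the final value,

$$\frac1{16}\sum_I\hat q_t^\top(w_t-u)\le1-\tfrac34\cosh\|\zeta\|+\|\zeta\|\,\|u-a\|_M\le1+\|u-a\|_M\ln(1+3\|u-a\|_M).$$

The logarithm is $O(L)$. Consequently,

$$\sum_Iq_t^\top(w_t-u)\le\sum_I(q_t-\hat q_t)^\top(w_t-a)+16+\Big(CL+\Big\|\sum_I(q_t-\hat q_t)\Big\|_{M^{-1}}\Big)\|u-a\|_M.$$

Let $Z$ be the total of the first term on the right over all stages. It is a sum of bounded martingale differences, has mean zero, and does not depend on $u$.

On the good event, Lemma 1 for $M^{-1/2}\hat q_t/4$ gives

$$\Big\|\sum_I(q_t-\hat q_t)\Big\|_{M^{-1}}\lesssim L.\tag{7}$$

So the sum of (6) over all rounds is at most $Z+C_0\Psi(u)-\beta\le Z+X$. Off the good event it is at most $Z+O(LT^{3/2})$. Maximize over $u$ and take expectations. ∎

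### 4.2 Proof of Theorem 1

We use two facts about a convex body $K$ with centroid $a$ and covariance $\Sigma$. Distances in both are measured in $\|\cdot\|_{\Sigma^{-1}}$.

- The body contains the ball of radius $1$ about $a$ and lies in the ball of radius $d+1$ about $a$ (Kannan et al., 1995).
- A halfspace containing a point within distance $s$ of $a$ contains at least a fraction $1/e-s$ of the volume of $K$ (Bertsimas and Vempala, 2004, Theorem 3).

In particular, the probes of expert $\tau$ lie in $K_\tau$. Also $\Sigma_\tau\preceq I_d$, since $D=1$.

**Lemma 3.** *Conditions (3) hold, $r\le2\sqrt T$, and the number of stages is $J\lesssim dL^2$.*

*Proof.* By (R2), the probe probabilities sum to at most $4d\gamma_0/\gamma_2\le1/2$. Each observed gradient enters $M$ at most once, so $M\preceq(T+1)I_d$. The sum in (E2) never exceeds $2$, so $\sum_I\|\hat q_t\|^2_{M^{-1}}\le32$. This proves (3).

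Event (E3) requires $r^2\le T$, so $r\le2\sqrt T$ and (E3) occurs $O(L)$ times. Event (E2) at least doubles $\det M$, so it occurs $O(dL)$ times.

The hyperplane $\hat\theta_z^\top(x-z)=2\tau$ of a new cut is within $\Sigma_\tau^{-1}$-distance $1/10$ of $z$, and so within $1/5$ of $a_\tau$. The cut therefore removes at least a fraction $1/e-1/5$ of the volume of $K_\tau$.

On the other hand, every cut has Euclidean slope at most $T(1/p_\tau+6\sqrt T)\le7\tau T^2$. By (R1), a live expert has a point $u_0\in\mathcal D$ at which all its cuts are at most $\tau$. Hence $K_\tau$ contains $u_0+(7T^2)^{-1}(\mathcal D-u_0)$. Comparing volumes, each of the $O(L)$ experts receives $O(dL)$ cuts. ∎

For the rest of this subsection we work on the good event. For a probe $z$ of expert $\tau$ in stage $I$, let $\theta_z=\nabla B_I(z)$. We claim that, at the end of the stage,

$$\|\hat\theta_z-\theta_z\|_{\Sigma_\tau}\le\frac{\tau}{16d},\qquad\|\theta_z\|_{\Sigma_\tau}\le22\tau.\tag{8}$$

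Apply Lemma 1 to $Y_t=\mathbb 1\{z\text{ drawn}\}\Sigma_\tau^{1/2}\nabla f_t(z)$, with one sequence for each tolerance and probe index. By (E3), $\sum_I\|Y_t\|^2\le2r^2$. The first term of $\hat h_t(z)$ therefore contributes an error $O(Lr/p_\tau)=O(L\tau/\gamma_0)$.

Since $K_\tau-a_\tau$ contains the unit ball of $\|\cdot\|_{\Sigma_\tau^{-1}}$, rule (R3) gives $\|g\|_{\Sigma_\tau}\le(\tau/\gamma_1)\|g\|_{M^{-1}}$ for all $g$. By (7), the second term of $\hat h_t(z)$ contributes an error $O(L\tau/\gamma_1)$. This proves the first bound in (8) for large $\kappa$.

One round changes $\hat\theta_z$ by at most $\tau/\gamma_0+4\tau/\gamma_1\le\tau$ in $\|\cdot\|_{\Sigma_\tau}$. Thus $\|\hat\theta_z\|_{\Sigma_\tau}\le21\tau$ by (E1), and the second bound follows.

The next lemma shows that a comparator can be far from $K_\tau$ only if $\beta$ is large.

**Lemma 4.** *Every cut of expert $\tau$ is at most $2\beta+\tau/2$ at $u$. If $\tau$ is live in stage $I$, then in any norm*

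$$\|u-x\|\le2(1+\beta/\tau)\operatorname{diam}K_\tau\qquad(x\in K_\tau),\tag{9}$$

*and every probe $z$ of $\tau$ satisfies $B_I(z)\lesssim d(\tau+\beta)$.*

*Proof.* We argue by induction over stages. Suppose that the existing cuts satisfy the first claim, and let $u_0$ be as in Lemma 3. With $s=\tau/(\tau+2\beta)$, every cut is at most $2\tau$ at $u_0+s(u-u_0)$. Both this point and $u_0$ lie in $K_\tau$, so $\|u-u_0\|\le(1+2\beta/\tau)\operatorname{diam}K_\tau$. This gives (9).

In particular, $\|u-z\|_{\Sigma_\tau^{-1}}\le8d(1+\beta/\tau)$. By convexity and (5),

$$\theta_z^\top(u-z)\le\beta-B_I(z)\le\beta.$$

By the first bound in (8), a new cut is at most $\beta+(\tau+\beta)/2$ at $u$, which continues the induction. By the second, $B_I(z)\le\beta+176d(\tau+\beta)$. ∎

Small losses at the probes leave little room for curvature across $K_\tau$. By (2), the gradients must then be small across $K_\tau$ too. Put $W=d^5L^2N_T$.

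**Lemma 5.** *Let $\tau\ge N_T$ be live in stage $I$, let $z$ be one of its probes, and let $v\in K_\tau-K_\tau$. Then*

$$\sum_{t\le\max I}\big(\nabla f_t(y_t)^\top v\big)^2+\sum_{t\in I}\big(\nabla f_t(z)^\top v\big)^2\lesssim W(\tau+\beta).$$

*Proof.* Let $z_i^\pm$ be the probes of $\tau$ in stage $I$. For $H=\sum_IH_t(y_t)$, inequality (5) and Lemma 4 give

$$\|z_i^+-z_i^-\|_H^2\le4B_I(z_i^+)+4B_I(z_i^-)\lesssim d(\tau+\beta).$$

For $H=\sum_IH_t(z)$ we also have $\|z_i^+-z_i^-\|_H^2\lesssim d(\tau+\beta)$, because (1), (5), (8) and Lemma 4 give

$$\tfrac12\|z_i^\pm-z\|_H^2\le B_I(z_i^\pm)-B_I(z)-\theta_z^\top(z_i^\pm-z)\lesssim d(\tau+\beta).$$

In both cases, summing over $i$ shows that $\operatorname{tr}(\Sigma_\tau^{1/2}H\Sigma_\tau^{1/2})\lesssim d^2(\tau+\beta)$. Since $\|v\|_{\Sigma_\tau^{-1}}\le4d$, we get $\|v\|_H^2\lesssim d^4(\tau+\beta)$.

The bound for $\sum H_t(y_t)$ holds in every earlier stage as well, because $\tau$ was live then and its body contained the present one. Now apply (2) twice. First take the points $y_t$ throughout. Then take $y_t$ before $I$ and $z$ during $I$. Each time, the right side of (2) is at most $N_T^2+CN_TJd^4(\tau+\beta)\lesssim W(\tau+\beta)$. ∎

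We now bound $\Psi(u)$. Put $X=L^2\gamma_0\gamma_2W=\kappa^3d^{10}L^8N_T$.

*The budget.* Suppose that a budget $r\ge N_T$ is doubled because of a probe $z$ of expert $\tau$. Then $\tau\ge\gamma_2r\ge N_T$. The quantity $\|g\|^2_{\Sigma_\tau}$ is the average of $(g^\top(x-a_\tau))^2$ over $x\in K_\tau$. So Lemmas 1 and 5 give

$$r^2\lesssim p_\tau\sum_I\|\nabla f_t(z)\|^2_{\Sigma_\tau}+L\lesssim\gamma_0W(r+\beta/\gamma_2).$$

The final budget $\bar r$ therefore satisfies $\bar r\lesssim\gamma_0W+\sqrt{\gamma_0W\beta/\gamma_2}$. This is also true if no such doubling occurs, since then $\bar r\le2N_T$. Hence

$$L\gamma_2\bar r\lesssim X+\sqrt{X\beta}.\tag{10}$$

*The anchors.* No expert with $\tau\ge4\beta+\gamma_2\bar r+CX$ is ever retired. Indeed, its cuts are at most $\tau$ at $u$ by Lemma 4, so (R1) does not apply. Rule (R2) plainly does not apply. By Lemma 5 for the preceding stage, the squared $M$-diameter of $K_\tau$ is $O(W\tau)$. This is at most $(\tau/\gamma_1)^2$ because $\gamma_1^2W\le X$, so (R3) does not apply either.

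The largest tolerance is at least $16T^2\gamma_2$. It is never retired, since $\beta\le4T^{3/2}$, $r\le2\sqrt T$ and $M\preceq(T+1)I_d$. Thus the smallest live tolerance is always $O(\beta+\gamma_2\bar r+X)$. By (9) and (R3),

$$L\sum_I\big(1+\|u-a_I\|_{M_I}\big)\lesssim LJ\Big(1+\frac{\beta+\gamma_2\bar r+X}{\gamma_1}\Big)\lesssim\frac\beta\kappa+\gamma_2\bar r+X.$$

*The probes.* By Lemma 4 and (R2), the probes of one stage cost at most

$$C\sum_{\tau\text{ live}}d\cdot\frac{\gamma_0r}\tau\cdot d(\tau+\beta)\lesssim d^2\gamma_0\big(L\bar r+\beta/\gamma_2\big).$$

Over $J$ stages, the cost is $O((L\gamma_2\bar r+\beta)/\kappa)$.

Together with (10), these bounds give $\Psi(u)\lesssim\beta/\kappa+X+\sqrt{X\beta}$. For large $\kappa$, it follows that $C_0\Psi(u)\le\beta+CX$. Lemma 2 completes the proof of Theorem 1. ∎

### 4.3 Proof of Theorem 2

Now $\|q_t\|\le2$. In stage $k$, the probe probabilities sum to at most $(L+1)\sum_{m>k}(1/P+3\cdot4^k/P^2)\lesssim1/\kappa$. Hence $\|\hat q_t\|\le4$, and (3) holds.

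We work on the good event and write $\Lambda(I)=\sum_{t\in I}\lambda_t$. Fix $k<m$, and put $b=\beta_{I_k}/Q$. The first lemma says that centers hardly move away from $u$, whether or not the losses are curved.

**Lemma 6.** *The following hold for each expert $\rho$.*

*(a) If $I$ lies within one attempt with center $c$, then*

$$\sum_I\big(B_t(z_t)+\lambda_t\|z_t-u\|^2\big)\lesssim Q\big(b+\rho+\|c-u\|\big).$$

*(b) If $I$ consists of $n$ consecutive complete attempts, leading from center $c$ to center $c'$, then*

$$\|c'-u\|^2+\frac{n\rho^2}{16}+\frac\eta2\sum_I\lambda_t\|z_t-u\|^2\le\Big(1+\frac1L\Big)\big(\|c-u\|^2+4b^2\big).$$

*Proof.* Write $\hat h_t=\hat h_t(z_t)$ and $h_t=\nabla B_t(z_t)$. We have $\|\hat h_t\|\le2P$, so each gradient step has length at most $\rho$. In the $i$-th round of an attempt, $\mathbb E_t\|\hat h_t\|^2\le9P^2/(P+i)$. These bounds sum to $O(P^2L)$ over the attempt.

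Let an interval $I$ start at round $s$ and meet $n\ge1$ attempts, and let $\Delta_I=\max_I\|z_t-u\|$. Apply Lemma 1, after scaling, to the vectors $\hat h_t$ and to the scalars

$$\hat h_t^\top(z_t-z_s)\,\mathbb 1\{t\ge s,\ \|z_t-z_s\|\le\rho'\},$$

for every $s$ and every radius $\rho'$. Take the smallest $\rho'\ge\max\{\rho,\max_I\|z_t-z_s\|\}$, and split $z_t-u=(z_t-z_s)+(z_s-u)$. We obtain

$$\sum_I\|\hat h_t\|^2\lesssim P^2Ln,\qquad\Big|\sum_I(\hat h_t-h_t)^\top(z_t-u)\Big|\lesssim PL\sqrt n\,(\rho+\Delta_I).$$

Put $\delta_t=\|z_t^+-u\|^2-\|z_t-u\|^2$. The projection gives $\delta_t\le-2\eta\hat h_t^\top(z_t-u)+\eta^2\|\hat h_t\|^2$. Strong convexity gives $h_t^\top(z_t-u)\ge B_t(z_t)-B_t(u)+\frac{\lambda_t}2\|z_t-u\|^2$. Therefore, with $\omega=PL/Q=1/(\kappa\sqrt L)$,

$$\sum_I\big(\delta_t+2\eta B_t(z_t)+\eta\lambda_t\|z_t-u\|^2\big)\le2\rho b+C\omega\big(n\rho^2+\sqrt n\,\rho\Delta_I\big).\tag{11}$$

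For (a), the points $z_t$ are within $\rho$ of $c$, and the points $z_t^+$ are within $2\rho$. So $\Delta_I\le\|c-u\|+\rho$, and telescoping gives $-\sum_I\delta_t\le6\rho(\|c-u\|+\rho)$. Now divide (11) by $\eta$.

For (b), the case $n=0$ is trivial. A complete attempt from $c$ to $z^+$ satisfies

$$\Big\|\frac{c+z^+}2-u\Big\|^2=\frac12\|c-u\|^2+\frac12\|z^+-u\|^2-\frac14\|z^+-c\|^2.$$

Summing over attempts gives $\|c'-u\|^2\le\|c-u\|^2+\frac12\sum_I\delta_t-n\rho^2/4$.

Let $\Gamma$ be the largest distance from $u$ of the centers from $c$ to $c'$, so that $\Delta_I\le\Gamma+\rho$. For large $\kappa$,

$$\rho b\le\frac{\rho^2}{16}+4b^2,\qquad C\omega\big(n\rho^2+\sqrt n\,\rho\Gamma\big)\le\frac{n\rho^2}8+\frac{\Gamma^2}{L+1}.$$

By (11), the left side of (b) is then at most $\|c-u\|^2+4b^2+\Gamma^2/(L+1)$. Applying this bound with the farthest center in place of $c'$ shows that $\Gamma^2\le(1+1/L)(\|c-u\|^2+4b^2)$. Substituting proves (b). ∎

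The second lemma says that curvature draws the selected center toward $u$, wherever in the stage it occurs.

**Lemma 7.** *We have $\|a_{m,k+1}-u\|\lesssim b+L^2Q/\Lambda(I_k)$.*

*Proof.* Let $\rho_*$ be the smallest radius that is at least $b+C_1L^2Q/\Lambda(I_k)$, where $C_1$ is a large absolute constant. If there is none, the claim is trivial. Since $\Lambda(I_k)\le2T$, this threshold is at least $2^{-L}$, so $\rho_*$ is at most twice the threshold.

The starting times of the experts divide $I_k$ into at most $L+1$ intervals. One of them, $I$, satisfies

$$\Lambda(I)\ge C_1LQ/(2\rho_*).\tag{12}$$

Let $\bar\rho$ be the largest radius running in $I$. We claim that every expert $\rho\ge\rho_*$ has a center within $4\rho$ of $u$. Here $a_{m,k}$ counts as a center of every expert. Suppose that the claim fails for $\rho$.

If $\rho>\bar\rho$, then expert $\bar\rho$ is in its first attempt throughout $I$. Its center $a_{m,k}$ is at a distance $\Delta>4\rho$ from $u$, and its iterates are at distance at least $\Delta/2$. Since $b\le\rho$, Lemma 6(a) gives $\Lambda(I)\lesssim Q/\Delta\le Q/\rho$. This contradicts (12).

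If $\rho\le\bar\rho$, then expert $\rho$ runs throughout $I$. The same use of Lemma 6(a) shows that any single attempt of this expert carries curvature $O(Q/\rho)$. Group its attempts that meet $I$ into blocks. If a block starts at a center at distance $\Delta$ from $u$, the next block starts at the first later center at distance less than $\Delta/2$. All these distances lie in $(4\rho,1]$, so there are at most $L$ blocks.

Within a block, the iterates are at distance at least $\Delta/2-\rho\ge\Delta/4$ from $u$. By Lemma 6(b), the complete attempts of the block carry total curvature $O(1/\eta)=O(Q/\rho)$. At most one attempt is incomplete. Hence $\Lambda(I)\lesssim LQ/\rho$, which again contradicts (12).

The claim and Lemma 6(b) give $\|c_\rho-u\|\le6\rho$ for all $\rho\ge\rho_*$. So $\rho_*$ passes the test (4), and the selected radius is at most $\rho_*$. The selected center is then within $12\rho_*$ of $c_{\rho_*}$, and within $18\rho_*$ of $u$. ∎

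We now bound $\Psi(u)$.

*The anchors.* For $1\le k\le m$, some stage $j<k$ has $\Lambda(I_j)\ge\Lambda_{4^k-1}/L$. Apply Lemma 7 to that stage and Lemma 6(b) to the later ones. Since $(1+1/L)^L\le e$ and $\sum_j\beta_{I_j}^2\le\beta^2$,

$$\|a_{m,k}-u\|\lesssim\beta/Q+\min\big\{1,\ L^3Q/\Lambda_{4^k-1}\big\}.$$

Definition 3 gives $\min\{2^k,4^k/\Lambda_{4^k-1}\}\le2A_T$, and $Q\ge2^k$. Hence

$$\|a_{m,k}-u\|\lesssim\Delta_{m,k}:=\beta/Q+L^3QA_T/4^k.$$

This also holds for $k=0$, because $A_T\ge1/2$. Taking $k=m$ and using $Q=\kappa^2L^{5/2}2^m$, we obtain

$$L\sum_m\big(1+2^m\|a_{m,m}-u\|\big)\lesssim\beta/\kappa+\kappa^2L^8A_T.$$

*The probes.* Fix $k<m$. By Lemma 6(b), an expert completes its first attempt only if $\rho\lesssim\Delta_{m,k}$. Also $2^{-L}\le\Delta_{m,k}$. So every started expert has radius $O(\Delta_{m,k})$. By Lemma 6(b) again, its centers and iterates stay within $O(\Delta_{m,k})$ of $u$.

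In an attempt $I$, the probe probability is at most $1/P+|I|/P^2$. For the first term use $B_t(z_t)\le B_t(u)+3\|z_t-u\|$. For the second use Lemma 6(a) and $\sum_I|I|\le3\cdot4^k$. The cost of one expert is thus at most a constant times

$$\frac{\beta_{I_k}+4^k\Delta_{m,k}}P+\frac{4^kQ\Delta_{m,k}}{P^2}\lesssim\frac{\beta_{I_k}}P+\frac{4^k\beta}{P^2}+\kappa^2L^6A_T.$$

Sum over the $L+1$ radii and all pairs $k<m$. Since $P=\kappa L2^m$, the total is $O(\beta/\kappa+\kappa^2L^9A_T)$.

For large $\kappa$ we conclude that $C_0\Psi(u)\le\beta+C\kappa^2L^9A_T$. Lemma 2 completes the proof of Theorem 2. ∎

### 4.4 Proof of Theorem 3

We hold the learner first near $1$ and then near $-1$, and decide only afterwards which of these two phases was curved.

In each round we report the value $0$ and a derivative $g_t$. For either choice of $\lambda_t\in\{0,1\}$, this feedback is consistent with

$$f_t(x)=g_t(x-x_t)+\tfrac{\lambda_t}2(x-x_t)^2.$$

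The algorithm is deterministic, so we may choose the $\lambda_t$ after simulating it. On the resulting fixed sequence it makes the same decisions.

Say that a round *pulls to* $c$ if $g_t=x_t-c$. The regret of such a round against $u$ is

$$\text{at least }-\tfrac12(u-c)^2\ \text{ if }\lambda_t=1,\qquad\text{and exactly }\ g_t^2+g_t(c-u)\ \text{ if }\lambda_t=0.\tag{13}$$

Let $S=\lfloor\sqrt{T/1355}\rfloor$, and let $n\le S^2$ be a positive integer. We run three phases.

1. Pull to $0$ for $S$ rounds, with $\lambda_t=1$.
2. Pull to $1$ for $n$ rounds. Abort as soon as the sums over this phase satisfy $\sum g_t^2+|\sum g_t|\ge3S$.
3. Pull to $-1$ for $n$ rounds. Abort as soon as the sums over this phase satisfy $\sum g_t^2+|\sum g_t|\ge12S$.

Suppose that we abort while pulling to $c$. Set $\lambda_t=0$ in phases 2 and 3. Take $u=c-\operatorname{sign}(\sum g_t)\in[-2,2]$, where the sum is over the aborted phase and $\operatorname{sign}(0)=1$. By (13), that phase contributes $\sum g_t^2+|\sum g_t|$ to the regret, and phase 1 contributes at least $-2S$. An abort in phase 2 thus gives regret at least $S$. After an abort in phase 3, phase 2 contributes at least $-9S$, so the regret is again at least $S$.

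Suppose that we do not abort. Append $1352S^2$ rounds with $\lambda_t=0$ and $g_t\in\{-1,1\}$. For independent uniform signs, Khintchine's inequality gives

$$\mathbb E\Big[\sum g_tx_t+\Big|\sum g_t\Big|\Big]\ge\sqrt{1352S^2/2}=26S.$$

Fix signs for which the bracket is at least $26S$. These rounds then contribute at least $26S$ against $u=-\operatorname{sign}(\sum g_t)$. Set $\lambda_t=1$ in the phase that pulled to $u$, and $\lambda_t=0$ in the phase that pulled to $-u$. By (13), these phases contribute at least $0$ and $-24S$, and phase 1 contributes at least $-S/2$. The regret is at least $S$ once more.

In all cases we have used at most $1355S^2\le T$ rounds. The remaining rounds pull to $u$ with $\lambda_t=1$, which cannot decrease the regret against $u$. Hence $R(T)\ge S=\Omega(\sqrt T)$.

It remains to bound $N_T$ and $A_T$. Let $G_t=\max_{\mathcal D}|f_t'|\le4$. We have $\Lambda_t\ge S$ after phase 1, and $\Lambda_t\ge n$ during the appended rounds.

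For (a), take $n=S^2$. Curved rounds have $G_t^2\le16\lambda_t$. By the abort rules, the flat rounds of phases 2 and 3 have $\sum G_t^2=O(S)$. The appended rounds have $\sum G_t^2=O(n)$. Therefore $\sum_{s\le t}G_s^2\lesssim\Lambda_t$ for all $t$, which gives $N_T=O(1)$. It also shows that the regret bound $\frac12\sum_tG_t^2/\Lambda_t$ of OGD with step sizes $1/\Lambda_t$ (Bartlett et al., 2007) is $O(\log T)$.

For (b), take $n=\lceil S^{3/2}\rceil$. Phases 2 and 3 have $O(\sqrt S\cdot S)$ rounds, and there are $O(\sqrt S\cdot n)$ appended rounds. So $t\lesssim\sqrt S\,\Lambda_t$ for all $t$, and $A_T=O(\sqrt S)=O(T^{1/4})$. ∎

### 4.5 Proof of Proposition 4

Let $t$ attain the maximum in Definition 3, and let $\epsilon_1,\dots,\epsilon_t$ be independent uniform signs. For $\rho\in[0,D/2]$, set $u=-\rho\operatorname{sign}(\sum_s\epsilon_s)$. Take

$$f_s(x)=\tfrac{\lambda_s}2x^2+\tfrac G2\epsilon_sx\quad(s\le t),\qquad f_s(x)=\tfrac{\lambda_s}2(x-u)^2\quad(s>t).$$

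These losses satisfy Assumption 1. The learner's expected loss is nonnegative in every round, so its expected regret is at least $\rho G\sqrt{t/8}-\Lambda_t\rho^2/2$. Maximizing over $\rho$ gives $\Omega(A_T)$. ∎

## 5 Conclusion and Future Work

With one gradient per round and no curvature input, a randomized learner can exploit cumulative curvature, while a deterministic learner can be forced to the $\sqrt T$ rate. Two questions remain open. The first is the correct power of $d$ in Theorem 1, and whether it can be attained efficiently. The second is whether one algorithm with this feedback can satisfy Theorem 2 while keeping the exact logarithmic bounds of Maler on sequences from a single class.
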